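# Control for Coalitions under Plurality: One Reduction and One Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The chair of a parliamentary election may add or delete parties to help a coalition, and possibly also a favored party within it. Barr, Hartman, Aumann and Kraus classified the eight resulting control problems under plurality with no electoral threshold. Two are immune, and for general preferences the other six are W[1]-hard or W[2]-hard in the number of parties added or deleted. For symmetric single-peaked preferences with voter counts written in binary, the coalition-only problems are polynomial. The favored-party problems are then NP-hard, but they are solvable in pseudo-polynomial time, and in polynomial time if the coalition is contiguous.

This paper gives a short proof of the entire classification. One election, built from a weighted set system, replaces the eight original reductions. One left-to-right dynamic program replaces the ten original algorithms.

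## 1 Introduction

Election control asks whether a chair can obtain a desired outcome by changing who takes part in an election [Bartholdi et al., 1992]. In a parliament, a natural goal is a large vote share for a *coalition*, perhaps together with a large share of the coalition's votes for one *favored party*. Barr et al. [2025] introduced these goals and determined the complexity of reaching them by adding or deleting parties. Their main result is the classification in Table 1.

| Control type | CC, general | CC, SSP (contiguous or not) | CCFP, general | CCFP, SSP | CCFP, SSP, contiguous |
|---|---|---|---|---|---|
| Adding coalition parties (ACP) | W[2]-hard | P | W[2]-hard | NP-hard, PP | P |
| Adding opposition parties (AOP) | Immune | Immune | W[2]-hard | NP-hard, PP | P |
| Deleting coalition parties (DCP) | Immune | Immune | W[1]-hard | NP-hard, PP | P |
| Deleting opposition parties (DOP) | W[1]-hard | P | W[1]-hard | NP-hard, PP | P |

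*Table 1: The classification of Barr et al. [2025], for plurality with no electoral threshold. CC has the coalition goal only, and CCFP has both goals. The parameter is the number of parties added or deleted. The symmetric single-peaked (SSP) entries refer to voter counts written in binary, and PP stands for pseudo-polynomial time. Here, immunity is Theorem 4, W-hardness is Theorem 5, NP-hardness is Theorem 6, and all P and PP entries follow from Theorem 7.*

The original proof consists of twenty theorems: two on immunity, eight reductions and ten algorithms. The algorithms divide the axis into coalition intervals and opposition intervals. They rely on lemmas showing that different intervals do not interact, that two additions per interval suffice, and that only deletions in certain places matter.

**Contributions.** We prove every entry of Table 1 by treating the four control types together.

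For hardness, we build an election in which the favored party always receives exactly one vote. The two goals are then a lower and an upper bound on the coalition's vote count. Dominating Set, Clique and Subset Sum become three inputs to this one construction, and their hardness is the only outside fact we use.

For the algorithms, we observe that the effect of appending parties to the right of a running set depends only on its rightmost member. This gives a dynamic program that never looks at intervals, so none of the structural lemmas above is needed. Contiguity matters only when we count the program's states. The same count gives polynomial time for any fixed number of coalition intervals.

**Organization.** The definitions are in Section 2, and Section 3 proves three lemmas. Section 4 derives the classification, and Section 5 discusses extensions.

### 1.1 Related Work

The closest work is Barr et al. [2025]. A later paper by the same authors [Barr et al., 2026] adds bribery, voter control and electoral thresholds, none of which we consider. It again handles party control under general preferences with a separate theorem for each case.

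**Hardness.** Several ingredients of our reduction come from Barr et al. [2025]: the three source problems, ballots headed by a neighborhood or an edge, and the use of both goals to force an exact subset sum. Our part is to fit them into one election that is verified once.

**Single-Peaked Preferences.** Faliszewski et al. [2011] showed that single-winner plurality control by adding or deleting candidates is polynomial for single-peaked voters. The underlying fact is that a candidate's score depends only on its neighbors on the axis. Faliszewski et al. [2014] developed this into dynamic programs for more general "local" elections. Lemma 2 is a form of this known locality.

**Dynamic Programming.** Choosing the running parties resembles choosing an assortment of products for customers with ranked preferences. For structured rankings, that problem has been solved by shortest paths and dynamic programming [Honhon et al., 2012; Aouad et al., 2021]. Keeping a list of partial solutions and discarding dominated ones is a classical knapsack technique [Nemhauser and Ullmann, 1969].

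## 2 Model and Definitions

We use the model of Barr et al. [2025]. There are $m\ge 2$ parties $P=\{p_1,\dots,p_m\}$ and $n\ge1$ voters, each of whom ranks $P$ strictly.

**Plurality.** When the set $R\subseteq P$ runs, each voter votes for her highest-ranked member of $R$. For $X\subseteq P$, let $N(R,X)$ be the number of votes cast for members of $X$, with $N(\emptyset,X)=0$.

**Objectives.** The input specifies a coalition $C\subseteq P$. The remaining parties form the opposition. Write $c(R)=N(R,C)$.

**Definition 1 (Coalition Objective).** For a given rational $\varphi\in(0,1]$, the requirement is
$$c(R)\ge\varphi n. \tag{OBJ-C}$$

**Definition 2 (Favored-Party Objective).** For a given party $p_F\in C$, write $f(R)=N(R,\{p_F\})$. For a given rational $\rho\in[0,1]$, the requirement is
$$p_F\in R\quad\text{and}\quad f(R)\ge\rho\, c(R). \tag{OBJ-FP}$$

The problem CC imposes (OBJ-C) alone, and CCFP imposes both objectives.

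**Control Variants.** Each control type has an initial running set $R_0$ and a set $D$ of parties whose status the chair may change.

- When adding, the input includes a set $S\subseteq P$ of *spoilers*, with $p_F\notin S$ if $\rho>0$, and $R_0=P\setminus S$. ACP has $D=S\cap C$, and AOP has $D=S\setminus C$.
- When deleting, $R_0=P$. DCP has $D=C$, and DOP has $D=P\setminus C$.

The input also includes a budget $1\le k\le m$, with $k\le|S|$ when adding.

> **Question:** Is there a set $K\subseteq D$ of size at most $k$ for which the symmetric difference $R=R_0\triangle K$ meets the objectives?

A problem is *immune* if no such $K$ succeeds unless $R_0$ already meets the objectives. The parameter in all W-hardness statements is $k$.

### 2.1 Symmetric Single-Peaked Preferences

In an SSP instance the parties are given as points $p_1<\dots<p_m$ of $[0,1]$. Each voter has a *peak* in $[0,1]$ and ranks the parties from nearest to farthest, with no ties. Comparing a party with the peak gives the only property that our algorithm needs:

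> **(SP)** For each party $a$, every voter prefers $a$ to all parties on its left, or prefers $a$ to all parties on its right.

**Problem Size.** The *extensive* representation lists the voters one by one. The *compact* representation gives, in binary, the number of voters holding each preference order. In both, $N(R,X)$ can be computed in polynomial time. A *pseudo-polynomial* algorithm runs in time polynomial in $n$ and the input length, so it is polynomial for the extensive representation.

**The Coalition.** Let $q$ be the number of maximal blocks of consecutive coalition parties in $p_1,\dots,p_m$. The coalition is *contiguous* if $q=1$.

## 3 Technical Lemmas

Lemma 1 underlies all the hardness results. Lemma 2 gives the correctness of the algorithm, and Lemma 3 gives its running time.

### 3.1 Elections from Set Systems

Take a finite set $U$, subsets $e_1,\dots,e_t\subseteq U$ with positive integer weights $w_1,\dots,w_t$, and integers $1\le k\le|U|$ and $1\le\tau\le\sum_j w_j$. Fix a control type. For $K\subseteq U$, define
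$$
g(K)=\sum_{j:\ e_j\cap K\ne\emptyset}w_j\quad\text{when adding},\qquad\quad
g(K)=\sum_{j:\ e_j\subseteq K}w_j\quad\text{when deleting}.
$$

**Construction.** The parties are $p_F$, the elements of $U$, and new parties $Y=\{y_1,\dots,y_t\}$. There are $n=1+\sum_j w_j$ voters:

- One voter ranks $p_F$ first.
- For each $j$, a group of $w_j$ voters ranks the members of $e_j$ first, in any order, and $y_j$ next.

The rest of each ranking is arbitrary. The budget is $k$, and when adding, $S=U$. The coalition is $\{p_F\}\cup U$ for ACP and DCP, and $\{p_F\}\cup Y$ for AOP and DOP. Finally, set
$$
\varphi=\frac{\gamma}{n},\qquad \rho=\frac1\gamma,\qquad\text{where}\quad
\gamma=\begin{cases}1+\tau&\text{for ACP and DOP,}\\ n-\tau&\text{for AOP and DCP.}\end{cases}
$$
Since $1\le\gamma\le n$, both $\varphi$ and $\rho$ lie in $(0,1]$.

**Lemma 1.** *For each control type, the constructed CCFP instance is a yes-instance if and only if $g(K)=\tau$ for some $K\subseteq U$ with $|K|\le k$. For ACP and DOP, the CC instance is a yes-instance if and only if $g(K)\ge\tau$ for some such $K$.*

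*Proof.* The chair's options are exactly the sets $K\subseteq U$ with $|K|\le k$, apart from deleting $p_F$ in DCP, which violates (OBJ-FP). So $p_F$ and all of $Y$ run. Group $j$ votes for a member of $U$ if $e_j$ meets the running set $R$, and for $y_j$ otherwise. In particular, $f(R)=1$.

When adding, $R\cap U=K$, so $U$ receives $g(K)$ votes. When deleting, $R\cap U=U\setminus K$, so $Y$ receives $g(K)$ votes. By the choice of the coalition,
$$
c(R)=\begin{cases}1+g(K)&\text{for ACP and DOP,}\\ n-g(K)&\text{for AOP and DCP.}\end{cases}
$$
Now (OBJ-C) reads $c(R)\ge\gamma$, and (OBJ-FP) reads $c(R)\le\gamma$. Both claims follow. ∎

### 3.2 SSP Preferences

**Lemma 2.** *In an SSP instance, let $A\subseteq P$ be nonempty, let $a=\max A$, and let $B$ be a set of parties to the right of $a$. Then for every $X\subseteq P$,*
$$N(A\cup B,X)-N(A,X)=N(\{a\}\cup B,X)-N(\{a\},X).$$

*Proof.* Apply (SP) at $a$ to each voter. If she prefers $a$ to all parties on its right, then the presence of $B$ does not affect her vote, and she contributes $0$ to both sides. If she prefers $a$ to all parties on its left, then replacing $A$ by $\{a\}$ does not affect her vote, and she contributes equally to both sides. ∎

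**Lemma 3.** *In an SSP instance, $c(R)$ takes at most $M=\min\{n+1,\ m^{4q}\}$ values as $R$ ranges over all subsets of $P$.*

*Proof.* The first bound holds because $c(R)\in\{0,\dots,n\}$.

For the second, let $Z$ be a suffix of $p_1,\dots,p_m$, possibly empty. If $R\cap Z$ or $R\setminus Z$ is empty, then $N(R,Z)\in\{0,n\}$. Otherwise, let $a=\max(R\setminus Z)$ and $b=\min(R\cap Z)$. By (SP), a voter who prefers $b$ to $a$ also prefers $a$ to all parties on its left, so she votes in $Z$. Symmetrically, a voter who prefers $a$ to $b$ votes outside $Z$. Thus the pair $a,b$ determines $N(R,Z)$.

It follows that $N(R,Z)$ takes at most $\binom m2+2\le m^2$ values. Each block of $C$ is the difference of two suffixes, so $c(R)$ is a fixed signed sum of $2q$ such terms. ∎

## 4 Control by Adding or Deleting Parties

Theorem 4 settles the immune cases, and Theorem 5 proves the other cases hard for general preferences. For SSP preferences, Theorem 6 gives the hardness results and Theorem 7 gives the algorithm.

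**Theorem 4.** *CC-AOP and CC-DCP are immune, for arbitrary preferences.*

*Proof.* For both control types, $R\cap C\subseteq R_0$ and $R_0\setminus C\subseteq R$. Suppose a voter chooses $p\in C$ when $R$ runs. Then $p\in R_0$, and she prefers $p$ to every member of $R_0\setminus C$. She therefore votes for the coalition when $R_0$ runs. Hence $c(R)\le c(R_0)$. ∎

### 4.1 General Preferences

Given a graph and a parameter $k$, it is W[2]-hard to decide whether there is a dominating set of size at most $k$, and W[1]-hard to decide whether there is a clique of size $k$ [Downey and Fellows, 1999].

**Theorem 5.** *CC-ACP, CCFP-ACP and CCFP-AOP are W[2]-hard. CC-DOP, CCFP-DOP and CCFP-DCP are W[1]-hard.*

*Proof.* Let $U$ be the vertex set of the graph. Setting aside trivial instances, assume $2\le k\le|U|$. We apply Lemma 1 with all weights equal to $1$.

For adding, let the $e_j$ be the closed neighborhoods, one for each vertex, and let $\tau=|U|$. Then $g(K)$ counts the vertices dominated by $K$. So $g(K)\le\tau$, with equality exactly when $K$ is a dominating set.

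For deleting, let the $e_j$ be the edges, and let $\tau=\binom k2$. We may assume that there are at least $\tau$ edges, since otherwise there is no $k$-clique. Then $g(K)$ counts the edges inside $K$. So $|K|\le k$ implies $g(K)\le\tau$, with equality exactly when $K$ is a $k$-clique.

In both cases the two conditions of Lemma 1 coincide and express the graph problem. The reductions take polynomial time and preserve $k$. ∎

### 4.2 Symmetric Single-Peaked Preferences

Subset Sum asks whether some sublist of the positive integers $w_1,\dots,w_t$ sums to $\tau$, where $1\le\tau\le\sum_jw_j$ and all numbers are written in binary. It is NP-hard [Garey and Johnson, 1979].

**Theorem 6.** *With SSP preferences and the compact representation, all four CCFP problems are NP-hard.*

*Proof.* Apply Lemma 1 with $U=\{u_1,\dots,u_t\}$, $e_j=\{u_j\}$ and $k=t$. Both definitions of $g$ give $g(K)=\sum_{u_j\in K}w_j$, so the condition $g(K)=\tau$ expresses Subset Sum.

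It remains to realize the rankings on a line. Place
$$p_F,\ u_1,\ y_1,\ \dots,\ u_t,\ y_t\qquad\text{at}\qquad 0,\ 1,\ 2,\ \dots,\ 2t-1,\ 2t.$$
Put each voter's peak $1/4$ to the right of her required first choice. Midpoints of parties are multiples of $1/2$, so there are no ties. The single voter ranks $p_F$ first, and group $j$ ranks $u_j$ first and $y_j$ second, as required. Dividing by $2t$ moves all points into $[0,1]$. The nonzero voter counts are $1,w_1,\dots,w_t$, so the compact instance can be written in polynomial time. ∎

**Theorem 7.** *With SSP preferences and the compact representation, the following hold for all four control types.*

1. *CC is solvable in polynomial time.*
2. *CCFP is solvable in pseudo-polynomial time.*
3. *CCFP is solvable in polynomial time for each fixed $q$, and in particular for contiguous coalitions.*

*Proof.* We decide which parties run from left to right. Let $P_i=\{p_1,\dots,p_i\}$. For $A\subseteq P_i$, let $K_i(A)=A\triangle(R_0\cap P_i)$ be the set of changes made so far. Call $A$ *legal at stage $i$* if $K_i(A)\subseteq D$, $|K_i(A)|\le k$ and, for CCFP, $p_F\notin P_i\setminus A$.

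We seek a *solution*, that is, a set that is legal at stage $m$ and meets the objectives. Give each set $A$ at stage $i$ a key and a score as follows, treating $\max\emptyset$ as a special symbol.

| Problem | Key | Score |
|---|---|---|
| CC | $(\max A,\ \lvert K_i(A)\rvert)$ | $c(A)$ |
| CCFP | $(\max A,\ \lvert K_i(A)\rvert,\ c(A))$ | $f(A)$ |

Here $c(A)$ and $f(A)$ refer to the election in which all $n$ voters take part and only $A$ runs.

**Algorithm.**

**(1) Initialization.** Set $L_0=\{\emptyset\}$.

**(2) Dynamic Programming.** For $i=1,\dots,m$, form the sets $A$ and $A\cup\{p_i\}$ for all $A\in L_{i-1}$. Discard those that are not legal at stage $i$. For each key among the remaining sets, put one set of highest score in $L_i$.

**(3) Objective Check.** Answer "yes" if and only if some member of $L_m$ meets the objectives.

**Correctness.** All members of $L_m$ are legal, so a "yes" answer is correct. Conversely, suppose that a solution exists. We show by induction on $i$ that some solution $R$ has $R\cap P_i\in L_i$. The case $i=0$ is immediate, and the case $i=m$ shows that the algorithm answers "yes".

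Let $R$ be such a solution for $i-1$, and write $A=R\cap P_i$ and $B=R\setminus P_i$. The set $A$ is formed at stage $i$, and it is legal because $R$ is. So $L_i$ contains a set $A'$ with the same key and at least the same score. If $A=\emptyset$, then $A'=\emptyset$ and we are done.

Otherwise, let $R'=A'\cup B$. This set differs from $R_0$ only within $D$, and in as many parties as $R$ does. For CCFP it contains $p_F$, which lies in $A'$ if $p_F\in P_i$ and in $B$ otherwise. Thus $R'$ is legal at stage $m$. Since $\max A'=\max A$, the right-hand side in Lemma 2 is the same for $A$ and $A'$. Hence
$$c(R')-c(R)=c(A')-c(A)\qquad\text{and, for CCFP,}\qquad f(R')-f(R)=f(A')-f(A).$$
For CC, this gives $c(R')\ge c(R)$. For CCFP, it gives $c(R')=c(R)$ and $f(R')\ge f(R)$. In both cases $R'$ is a solution, and $R'\cap P_i=A'\in L_i$.

**Time Complexity.** Stage $i$ examines $2|L_{i-1}|$ sets, and each list holds at most one set per key. For CC there are at most $(m+1)(k+1)$ keys, which proves part 1. For CCFP, Lemma 3 bounds the number of keys by $(m+1)(k+1)M$. Part 2 follows from $M\le n+1$, and part 3 from $M\le m^{4q}$. ∎

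This completes the proof of Table 1.

## 5 Conclusion and Future Work

Apart from the immune cases, the classification of Barr et al. [2025] rests on two facts. A favored party with a fixed vote count lets the two objectives prescribe the coalition's count exactly. On a line, a running party separates the choices on its left from the choices on its right.

**Broader Settings.** The proof of Theorem 7 uses only (SP) and allows arbitrary sets $R_0$ and $D$. It therefore also covers single-peaked preferences that are not symmetric, provided the axis is given. It likewise covers a chair who spends one budget on both additions and deletions, in both camps.

**Running Time.** We have not optimized the polynomials. For contiguous coalitions and added parties, the direct enumerations of Barr et al. [2025] have a better time bound than the one proved here.

**Electoral Thresholds.** Our proofs assume that every vote counts toward representation. A natural next step is to adapt the dynamic program to single-peaked voters in the threshold model of Barr et al. [2026].
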